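# Exact Inference with Vanishing Hyperedge Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much hyperedge expansion is needed to recover binary labels exactly from noisy parities on a fixed $m$-uniform hypergraph with $n$ vertices, where $m\ge4$ is even. The known guarantee requires expansion nearly linear in $n$. We show that the threshold lies at $n^{1-m/2}$. More precisely, on every hypergraph with positive expansion, the labels can be recovered up to sign if and only if the smallest parity cut tends to infinity, however slowly. The logarithmic factor needed for graphs disappears, because the number of small parity cuts admits a bound independent of $n$. We also give an algorithm whose success probability is within $o(1)$ of the optimum on every such hypergraph. It runs in quasi-polynomial time from the hyperedge observations alone, and in polynomial time when even very weak node observations are available.

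## 1 Introduction

In *structured prediction*, a vector of labels is inferred from many local and unreliable measurements. When each measurement involves two labels, the measurements form a graph. When each involves $m$ labels, they form a hypergraph $\mathcal G=(\mathcal V,\mathcal E)$. For binary labels and parity measurements, maximum likelihood inference is the Markov random field problem

$$
\underset{y\in\{\pm1\}^n}{\text{maximize}}\quad \log\frac{1-q}{q}\sum_{i\in\mathcal V}z_iy_i+\log\frac{1-p}{p}\sum_{e\in\mathcal E}X_e\prod_{i\in e}y_i ,
$$

where $z$ and $X$ are node and hyperedge observations with noise levels $q$ and $p$.

Ke and Honorio [2023] studied this model through the *hyperedge expansion* $\phi$. They regard the sets of $m/2$ vertices as hypervertices, let each hyperedge join its complementary halves, and take the resulting Cheeger constant. We show that for $m\ge4$ the mere positivity of $\phi$ has consequences with no analogue for graphs.

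### 1.1 Inference and the Amount of Expansion

For graphs, a minimum cut larger than a constant multiple of $\log n$ suffices for exact inference, and this order is necessary in general [Globerson et al., 2015; Chen et al., 2016]. Bello and Honorio [2019] gave a polynomial-time guarantee in terms of the Cheeger constant. Random graphs and random hypergraphs likewise need logarithmic degrees [Abbe et al., 2014; Ahn et al., 2019]. For a fixed hypergraph, the guarantee of Ke and Honorio [2023] is nontrivial only when $\phi\ge n^{1-1/(2m)}$.

**Problem 1 (Amount of Expansion).** How small can the hyperedge expansion be while still guaranteeing exact inference? What determines the error probability when it is that small?

### 1.2 Inference and Computation

Noisy parities are believed to be hard to decode from far fewer than $n^{m/2}$ hyperedges. For *random* hypergraphs, exact recovery algorithms at and below this density are given by Basu et al. [2025], Kothari [2026], Mao [2026], and Schmidhuber and Hastings [2026].

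For *arbitrary* hypergraphs, the closest work is that of Guruswami et al. [2023]. From order $n^{m/2}\log^3n$ hyperedges, they recover in polynomial time the true parities of all but a small fraction of the hyperedges. They note that the remaining fraction can hide a hard instance. Positive expansion supplies only order $n^{m/2}$ hyperedges, and exact inference allows none to be discarded.

**Problem 2 (Efficient Recovery).** Can a hypergraph with positive expansion hide a hard instance?

**Summary of contributions.** Let $m\ge4$ be even and $\phi>0$. Let $d$ be the least number of hyperedge parities changed by flipping a nonempty proper set of labels.

- Up to complementation, at most $\exp(12m\,w^{2/m})$ sets change $w$ or fewer parities, whatever $n$ is (Theorem 3.7). The exponent $2/m$ is optimal.
- The optimal error probability from $X$ is $\exp(-I_pd+O(d^{2/m}))$, where $I_p=-\log(2\sqrt{p(1-p)})$ (Theorem 4.1). Hence $\phi\,n^{m/2-1}\to\infty$ guarantees exact inference. No constant lower bound on this product does.
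- The optimal success probability is attained up to $1/n$ from $X$ alone in time $n^{O((\log n)^{4/(m-2)})}$. It is attained up to $o(1)$ from $(X,z)$ in polynomial time, even if the bias of $z$ is only $\exp(-(\log n)^{1/3})$ (Corollaries 4.6 and 4.7).

## 2 Preliminaries

Throughout, $m=2r$ with $r\ge2$ fixed, and $\mathcal V=[n]$ with $n\ge m$. Logarithms are natural. We identify subsets of $\mathcal V$ with vectors in $\mathbb F_2^n$, so $F+F'$ is the symmetric difference. For $y\in\{\pm1\}^n$ we write $y_F=\prod_{i\in F}y_i$.

**Definition 2.1 (High-order Inference Task).** **Unknown:** a uniformly random $y^*\in\{\pm1\}^n$. **Observation:** the hypergraph $\mathcal G$, the signs $X_e=\xi_ey^*_e$ for $e\in\mathcal E$, and the signs $z_i=\eta_iy_i^*$ for $i\in\mathcal V$. The noise signs are independent, with $\mathbb P\{\xi_e=-1\}=p$ and $\mathbb P\{\eta_i=-1\}=q$. **Task:** recover $y^*$ from $(X,z)$, or recover $\pm y^*$ from $X$.

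We denote the least achievable error probabilities in these two tasks by $\epsilon_{X,z}$ and $\epsilon_X$. The noise levels $p,q\in(0,1/2)$ are known, and $p$ is fixed. We put $\theta=1-2p$ and $\tau=1-2q$, and define $I_q$ like $I_p$. Unless stated otherwise, implicit constants depend only on $m$ and $p$.

## 3 Hypergraph Structural Properties and a Cut-counting Theorem

This section derives the combinatorial consequences of positive expansion. Longer proofs are in Appendix A.

### 3.1 Hypervertex Cuts and Parity Cuts

**Definition 3.1 (Expansion and Connectivity).** Let $\mathcal H$ be the family of all $r$-subsets of $\mathcal V$, called hypervertices, and let $N=|\mathcal H|$. For $S\subseteq\mathcal H$, let $\partial S$ be the set of hyperedges that are a disjoint union $h\cup h'$ with $h\in S$ and $h'\in\mathcal H\setminus S$. Define

$$
\phi=\min_{0<|S|\le N/2}\frac{|\partial S|}{|S|},\qquad \kappa=\min_{0<|S|<N}|\partial S| .
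$$

Thus $\kappa\ge\phi$, and $\phi>0$ exactly when $\kappa\ge1$. As in the proofs of Ke and Honorio [2023], only members of $\mathcal E$ count toward $\partial S$.

**Definition 3.2 (Parity Cut).** For $T\subseteq\mathcal V$, let $c(T)$ be the number of hyperedges $e$ with $|e\cap T|$ odd. Let $d=\min_{\emptyset\ne T\ne\mathcal V}c(T)$.

**Lemma 3.3 (Parity Cuts from Expansion).** We have $d\ge\kappa$ and $d\ge\binom{n-2}{r-1}\phi$.

*Proof.* Let $S$ consist of the hypervertices that meet $T$ in an odd number of vertices. Then $|\partial S|=c(T)$. Take $u\in T$ and $v\notin T$. For every $(r-1)$-set $F$ avoiding $u$ and $v$, exactly one of $F\cup\{u\}$ and $F\cup\{v\}$ lies in $S$. So $S$ and its complement both have at least $\binom{n-2}{r-1}$ members. ∎

### 3.2 Quotients and Sumsets

Partial knowledge of $y^*$ will take the form of a subspace of sets whose parities are known.

**Definition 3.4 (Rooted Quotient).** A subspace $\Lambda\subseteq\mathbb F_2^n$ is *rooted* if it contains the singleton $\{n\}$. Let $\pi$ be the quotient map onto $\mathbb F_2^n/\Lambda$, and let $k$ be the dimension of the quotient. Put $A=\{\pi(\{v\}):v\in\mathcal V\}$. Since $0\in A$, its $j$-fold sumset is

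$$
jA=\{\pi(F):|F|\le j\}.
$$

A hyperedge $e$ is *active* if $\pi(e)\ne0$. We write $\mathcal E_\Lambda$ for the set of active hyperedges.

The next lemma says that the remaining instance never becomes sparse, no matter what has been learned.

**Lemma 3.5 (Density of Every Quotient).** For every rooted $\Lambda$ with $k\ge1$,

$$
|\mathcal E_\Lambda|\ge8^{-r}\kappa\,|rA|\qquad\text{and}\qquad|rA|\ge(k/r)^r .
$$

*Proof.* Partition $\mathcal H$ into the fibres of $\pi$, and let $b$ be their number. Some vertex $u$ has nonzero image. Replacing $u$ by $n$ in a hypervertex changes its image, so $b\ge2$.

Each fibre $S$ therefore has $|\partial S|\ge\kappa$, and all hyperedges in $\partial S$ are active. A hyperedge has at most $4^r$ halves, so it lies in the boundary of at most $4^r$ fibres. Hence $|\mathcal E_\Lambda|\ge4^{-r}\kappa b$.

Fix $h_0\in\mathcal H$. Any $F$ with $|F|\le r$ can be completed to a hypervertex by a set $F'\subseteq h_0\setminus F$, and then $\pi(F)=\pi(F\cup F')+\pi(F')$. This gives $|rA|\le2^rb$.

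Finally, $A$ contains a basis of the quotient, so $|rA|\ge\sum_{j\le r}\binom kj\ge(k/r)^r$. ∎

**Lemma 3.6 (Density at Higher Levels).** Let $\Lambda$ be rooted, let $r\le s\le k$, and put $K=|(s+r)A|/|sA|$. Then

$$
|\mathcal E_\Lambda|\ge\frac\kappa2\Big(\frac{s}{8r}\Big)^rK .
$$

Its proof uses an elementary form of the link between sumsets and Hilbert functions developed by Eliahou and Mazumdar [2020].

### 3.3 Counting Small Parity Cuts

**Theorem 3.7 (Dimension-free Cut Counting).** Suppose $\phi>0$. For every $w\ge\kappa$,

$$
\#\{T\subseteq[n-1]:c(T)\le w\}\le\exp\big(12m\,(w/\kappa)^{2/m}\big).
$$

**Remark 3.8.** The proof applies the contraction method of Karger [1993], in the form for linear codes used by Khanna et al. [2024]. The new input is Lemma 3.5. It says that the generalized Hamming weights of the parity code grow at least like $k^{m/2}$; see Didier [2006] for an earlier use of such weights in decoding bounds. The cost of contraction is governed by $\sum_kk^{-m/2}$. For graphs this series diverges, which produces Karger's polynomial bound and the $\log n$ in the recovery condition. For $m\ge4$ it converges.

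**Remark 3.9.** We do not use the inequality $\lambda_2(L)\ge\phi^m$ stated by Ke and Honorio [2023] for their Laplacian $L$. It cannot hold as stated: for $m=2$, the complete graph has $\lambda_2(L)=O(n)$ and $\phi\ge n/2$.

## 4 Exact Recovery under Positive Expansion

We first determine the best possible error probability, and then approach it with a two-stage algorithm. The three theorems of this section are proved in Appendix B.

### 4.1 The Optimal Error Probability

**Theorem 4.1 (Error Exponent).** Suppose $\phi>0$, and let $D=\min_{T\ne\emptyset}\big(I_p\,c(T)+I_q|T|\big)$. Then

$$
\epsilon_X=\exp\big(-I_pd+O(d^{2/m})\big),\qquad \epsilon_{X,z}=\exp\big(-D+O(D^{2/m})\big).
$$

The second implicit constant may also depend on $q$. Neither depends on $n$ or $\mathcal G$.

**Corollary 4.2 (Threshold).** Fix $q$, and consider a sequence of hypergraphs with $\phi>0$ and $n\to\infty$. Then $\epsilon_X\to0$ if and only if $d\to\infty$, and $\epsilon_{X,z}\to0$ if and only if $D\to\infty$. Both hold when $\phi\,n^{m/2-1}\to\infty$.

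*Proof.* Combine Theorem 4.1 with Lemma 3.3 and the bound $D\ge\min(I_pd,I_qn)$. ∎

**Remark 4.3.** For one fixed $T$, the error in distinguishing $y^*$ from its flip on $T$ using $X$ has exponent $I_p\,c(T)$. Theorem 4.1 says that recovering all $n$ labels is, to first order, no harder than the hardest single such test.

### 4.2 Stage One: Shrinking the Quotient

Both stages enlarge a rooted subspace on which the parities of $y^*$ are known. The first stage uses the node observations and can be skipped.

**Theorem 4.4 (Reduction by Node Observations).** Suppose $\phi>0$ and $y_n^*$ is given. A polynomial-time algorithm finds a rooted subspace $\Lambda_0$, depending only on $\mathcal G,p,q$, for which

$$
|A|=O\big((\tau^{-2m}\log n)^{m+2}\big).
$$

With probability at least $1-1/n$, it also determines $y_F^*$ for all $F\in\Lambda_0$ from $(X,z)$.

### 4.3 Stage Two: Inference from Hyperedges Alone

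**Theorem 4.5 (List Recovery).** Suppose $\phi>0$. Let $\Lambda_0$ be a fixed rooted subspace with $|A|\le a$, where $a\ge3$, and let $\delta\in(0,1)$. There is an integer

$$
s=O\Big(1+\Big(\frac{\log a\,\log(a/\delta)}{\kappa}\Big)^{2/(m-2)}\Big)
$$

with the following property. Given $X$ and the parities of $y^*$ on $\Lambda_0$, a randomized algorithm runs in time $\mathrm{poly}(n,\log(1/\delta))\,a^{O(s)}$ and lists at most $2^s$ label vectors. The list contains $y^*$ with probability at least $1-\delta$.

To finish, we run the algorithm for both values of $y_n^*$ and output the most likely vector in the union $\mathcal Y$ of the two lists. Given the observations and the algorithm's coins, the largest posterior probability exceeds the largest one within $\mathcal Y$ by at most the posterior mass outside $\mathcal Y$. So the error exceeds the optimum by at most $\mathbb P\{y^*\notin\mathcal Y\}$. Without $z$, the same argument applies to the pairs $\pm y$.

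**Corollary 4.6 (Inference from $X$).** If $\phi>0$, then $\pm y^*$ can be recovered from $X$ with error probability at most $\epsilon_X+1/n$, in time

$$
n^{O\left(1+(\kappa^{-1}\log^2n)^{2/(m-2)}\right)}.
$$

*Proof.* Apply Theorem 4.5 to the span of $\{n\}$, with $a=n$ and $\delta=1/n$. ∎

**Corollary 4.7 (Inference from $X$ and $z$).** Suppose $\phi>0$ and $1-2q\ge\exp(-(\log n)^{1/3})$. Then $y^*$ can be recovered in polynomial time with error probability at most $\epsilon_{X,z}+1/n+\delta$. Here $\delta=1/n$ for $m\ge6$, and $\delta=\exp(-(\log n)^{1/3})$ for $m=4$.

*Proof.* After Stage One we may take $\log a=O((\log n)^{1/3})$. For both choices of $\delta$, Theorem 4.5 gives $s=O((\log n)^{2/3})$. Hence $a^{O(s)}=n^{O(1)}$. A union bound over the two stages completes the proof. ∎

**Remark 4.8.** Corollary 4.6 gives polynomial time when $\kappa\ge\log^2n$. We have not proved polynomial time from $X$ alone for every $\kappa\ge1$, and we leave this open.

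## 5 Examples of Hypergraphs with Small Expansion

Call two hypervertices *adjacent* if they are disjoint and their union is a hyperedge. Then $\phi>0$ exactly when this graph is connected. Our first example shows that the expansion condition in Corollary 4.2 is sharp.

**Proposition 5.1 (A Single Bottleneck).** Fix $j\ge1$ and $q$. Let $\mathcal E$ consist of all $m$-sets meeting $\{1,2\}$ evenly, together with $j$ other $m$-sets. For large $n$,

$$
\phi=\frac{j}{2\binom{n-2}{r-1}},
$$

while $\epsilon_X$ and $\epsilon_{X,z}$ stay bounded away from zero.

*Proof.* Split $\mathcal H$ into classes $\mathcal H_1$ and $\mathcal H_0$ by the parity of $|h\cap\{1,2\}|$. Then $|\mathcal H_1|=2\binom{n-2}{r-1}=o(N)$ and $|\partial\mathcal H_1|=j$.

Up to an $o(1)$ fraction of the edges at each hypervertex, $\mathcal H_0$ induces a complete graph and $\mathcal H_1$ induces a balanced complete bipartite graph. So for large $n$, a cut of a class of size $M$ whose smaller side has size $x$ separates at least $xM/5$ adjacent pairs. Each hyperedge accounts for at most $4^r$ pairs.

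Let $0<|S|\le N/2$ and $S\ne\mathcal H_1$. Then $S$ splits a class, so $|\partial S|=\Omega(|\mathcal H_1|)$. The cut inside $\mathcal H_0$ also gives $|\partial S|=\Omega(|S\cap\mathcal H_0|)$. Thus $|\partial S|=\Omega(|S|)$, and the minimum defining $\phi$ is attained at $\mathcal H_1$.

Finally, $T=\{1,2\}$ gives $d\le j$ and $D\le jI_p+2I_q$. Apply Theorem 4.1. ∎

Next, the exponent in Theorem 3.7 cannot be lowered.

**Proposition 5.2 (Many Small Cuts).** Let $j\ge2$, $w=j^r$ and $n\ge3rj$. Some hypergraph with $\phi>0$ has at least $2^{w^{2/m}-1}$ sets $T\subseteq[n-1]$ with $c(T)\le w$.

*Proof.* Divide $\mathcal V$ into $j$ blocks of size at least $3r$. Take all $m$-sets that meet every block evenly. The *pattern* of a hypervertex is the set of blocks it meets oddly, and there are at most $j^r$ patterns.

Two hypervertices with the same pattern have a common neighbour, namely any hypervertex of that pattern disjoint from both. Fix $h_0\in\mathcal H$. For each other pattern, add one hyperedge joining $h_0$ to a hypervertex of that pattern. Now $\phi>0$. Only the added hyperedges can meet a union of blocks oddly, and $2^{j-1}$ such unions avoid the vertex $n$. ∎

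Lastly, our algorithms apply below the density required by Guruswami et al. [2023].

**Proposition 5.3 (Sparse Hypergraphs).** There are hypergraphs with $(1+o(1))N$ or fewer hyperedges for which $\phi>0$ and $d\to\infty$.

*Proof.* For $n>m$, the disjointness graph on $\mathcal H$ is connected. A spanning tree supplies fewer than $N$ hyperedges and makes $\phi>0$. For each $i<n$, choose $j$ distinct $(m-1)$-sets $F$ avoiding $i$ and $i+1$, and add $F\cup\{i\}$ and $F\cup\{i+1\}$. Every nonempty proper $T$ separates some $i$ from $i+1$, so $d\ge j$. Take $j\to\infty$ with $j=o(n)$. ∎

## Appendix A: Proofs of the Structural Results

*Proof of Lemma 3.6.* Give a set $F$ the weight $\omega(F)=\sum_{i\in F}(2^n+2^{i-1})$. Distinct sets have distinct weights, and a set with fewer elements is lighter. Call $F$ *standard* if it is the lightest set in $F+\Lambda$. Then $\pi$ is a bijection from the standard sets of size at most $j$ onto $jA$.

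Every subset $F'$ of a standard set $F$ is standard. Otherwise, take a lighter $F''$ with $\pi(F'')=\pi(F')$. The set $(F\setminus F')+F''$ has the same image as $F$, and its weight is at most $\omega(F)-\omega(F')+\omega(F'')<\omega(F)$.

A standard set of size $j\in(s,s+r]$ therefore splits, in $\binom jr\ge(s/r)^r$ ways, into a standard $r$-set and a standard set of size at most $s$. The two parts determine the set, so

$$
(s/r)^r\big(|(s+r)A|-|sA|\big)\le|rA|\,|sA| .
$$

By Lemma 3.5, $|rA|\ge(s/r)^r$. Hence

$$
K\le1+(r/s)^r|rA|\le2(r/s)^r|rA| .
$$

Combining this with $|\mathcal E_\Lambda|\ge8^{-r}\kappa|rA|$ proves the lemma. ∎

*Proof of Theorem 3.7.* Put $\gamma=8r(w/\kappa)^{1/r}\ge16$ and $k_0=\lceil2\gamma\rceil$. Start with $\Lambda$ spanned by $\{n\}$. While $k>k_0$, add a uniformly random active hyperedge to $\Lambda$. Each step lowers $k$ by one.

Say that $T$ *survives* if $|T\cap F|$ is even for all $F\in\Lambda$. Every $T\subseteq[n-1]$ survives at the start. If $c(T)\le w$, then by Lemma 3.5 the step at dimension $k$ kills $T$ with conditional probability at most

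$$
\frac{w}{\kappa(k/8r)^r}=\Big(\frac\gamma k\Big)^r\le\Big(\frac\gamma k\Big)^2\le\frac14 .
$$

Since $1-x\ge e^{-2x}$ on $[0,1/4]$, the set $T$ survives to the end with probability at least

$$
\exp\Big(-2\gamma^2\sum_{k>k_0}k^{-2}\Big)\ge\exp(-2\gamma^2/k_0)\ge e^{-\gamma}.
$$

At the end there are at most $2^{k_0}$ survivors. Taking expectations, the number of sets $T\subseteq[n-1]$ with $c(T)\le w$ is at most $2^{2\gamma+1}e^\gamma\le e^{3\gamma}$. ∎

## Appendix B: Proofs of the Recovery Results

### B.1 Proof of Theorem 4.1

*Upper bounds.* Consider the likelihood ratio of the flip of $y^*$ on $T$ against $y^*$. Its square root has expectation $e^{-I_pc(T)}$ when only $X$ is observed, and $e^{-I_pc(T)-I_q|T|}$ when $z$ is also observed. By Markov's inequality, these quantities bound the probability that the ratio is at least $1$.

For $\epsilon_X$, it suffices to exclude the nonempty sets $T\subseteq[n-1]$. Since $d\ge\kappa\ge1$, Theorem 3.7 and the subadditivity of $x^{2/m}$ give

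$$
\epsilon_X\le\sum_{j\ge0}e^{12m(d+j)^{2/m}-I_p(d+j)}\le e^{-I_pd+12md^{2/m}}\sum_{j\ge0}e^{12mj^{2/m}-I_pj}.
$$

The last series converges.

For $\epsilon_{X,z}$, group the nonempty sets $T$ according to the interval $[D+j,D+j+1)$ containing $I_pc(T)+I_q|T|$. Since $c(T)=c(\mathcal V\setminus T)$, Theorem 3.7 bounds the size of group $j$ by

$$
2\exp\big(12m\max\{1,(D+j+1)/I_p\}^{2/m}\big).
$$

The same summation applies. Constant factors are absorbed into the error terms because $d\ge1$ and $D\ge I_q$.

*Lower bounds.* Fix a minimizing set $T$. Reveal to the estimator the unordered pair consisting of $y^*$ and its flip on $T$. The optimal error in the resulting test is half the overlap $\sum_x\min(\mu(x),\mu'(x))$ of the two observation laws.

For $j$ independent noisy signs whose true values are opposite under the two hypotheses, the overlap is at least

$$
\binom j{\lceil j/2\rceil}p^{\lceil j/2\rceil}(1-p)^{\lfloor j/2\rfloor}\ge\frac{\sqrt p}{j+1}e^{-I_pj}.
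$$

The overlap of product laws is at least the product of the overlaps. Therefore

$$
\epsilon_X\ge\frac{\sqrt p\,e^{-I_pd}}{2(d+1)},\qquad
\epsilon_{X,z}\ge\frac{\sqrt{pq}\,e^{-D}}{2(1+D/I_p)(1+D/I_q)} . \qquad ∎
$$

### B.2 Proof of Theorem 4.4

The algorithm learns parities by majority votes. When it stops, a branching argument like the one in the sunflower lemma [Erdős and Rado, 1960] shows that the remaining instance is sparse. By Lemma 3.5, it must then be small.

*The algorithm.* Put $R=\lceil4(\theta\tau^m)^{-2}\log n\rceil$, and start with $\Lambda$ spanned by $\{n\}$. For $F\notin\Lambda$ with $|F|\le m$, define two kinds of witnesses.

- A *node witness* is a set $U$ with $|U|\le m$ and $U+F\in\Lambda$. Its vote is $z_U\,y^*_{U+F}$.
- An *edge witness* is a pair $(e,U)$ with $U\subseteq e\in\mathcal E$ and $e+U+F\in\Lambda$. Its vote is $X_ez_U\,y^*_{e+U+F}$.

Each vote is computable from the known parities, and its correlation with $y_F^*$ is at least $\theta\tau^m$. Two witnesses *conflict* if their sets $U$ intersect or they use the same hyperedge. Given $y^*$, the votes of a conflict-free family are independent.

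For each $F$, greedily build a maximal conflict-free family. If some family has at least $R$ members, estimate $y_F^*$ by their majority, add $F$ to $\Lambda$, and repeat. Otherwise stop and let $\Lambda_0=\Lambda$.

This takes polynomial time, and the choices of sets and witnesses do not depend on the observations. There are fewer than $n$ steps. By Hoeffding's inequality, each majority computed from correct earlier parities errs with probability at most $\exp(-R\theta^2\tau^{2m}/2)\le n^{-2}$. So all parities are correct with probability at least $1-1/n$.

*The final quotient.* Put $b=mR$. By maximality, each $F\notin\Lambda$ with $|F|\le m$ has a set $Z_F$ of fewer than $b$ vertices and a set $\mathcal E_F$ of fewer than $R$ hyperedges such that:

- every node witness $U$ meets $Z_F$;
- every edge witness $(e,U)$ has $e\in\mathcal E_F$ or $U\cap Z_F\ne\emptyset$.

Let $\mathcal V'$ be the set of vertices with nonzero image, and let $u=|\mathcal V'|$. We may assume $u\ge1$.

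We first bound $|\mathcal E_\Lambda|$ from above. For each active $e$, choose a smallest $F_e\subseteq e$ with $\pi(F_e)=\pi(e)$. It is nonempty, and none of its nonempty subsets lies in $\Lambda$. For nonempty $F$, let $\deg(F)$ count the active $e$ with $F\subseteq F_e$.

If $e$ is counted, then $F\notin\Lambda$ and $(e,F_e\setminus F)$ is an edge witness for $F$. Thus, whenever $\deg(F)>0$,

$$
\deg(F)\le R+\sum_{v\in Z_F\setminus F}\deg(F\cup\{v\}).
$$

Sets with more than $m$ elements have degree zero. Downward induction gives $\deg(F)\le b^{m+1-|F|}$ for $1\le|F|\le m$. Summing over the singletons in $\mathcal V'$ yields $|\mathcal E_\Lambda|\le ub^m$.

Next we bound $|rA|$ from below. Vertices with the same nonzero image are node witnesses for one another, so each nonzero image is shared by at most $b$ vertices. Hence at least $u(u-b)/2$ pairs $F\subseteq\mathcal V'$ have $\pi(F)\ne0$.

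Given such a pair $F$, every pair in $\mathcal V'$ with the same image contains a vertex of $Z_F$. That vertex determines the image of the other one, so there are at most $b^2$ such pairs. Since $r\ge2$,

$$
|rA|\ge|2A|\ge\frac{u(u-b)}{2b^2}.
$$

Lemma 3.5 now gives $u\le b+2\cdot8^rb^{m+2}$. As $|A|\le u+1$, the theorem follows. ∎

### B.3 Proof of Theorem 4.5

We show how to learn the parity of one active hyperedge, and then iterate. The matrices below are Kikuchi matrices [Wein et al., 2019], indexed here by a sumset in the quotient. The diagonal reweighting in Step 1 is due to Hsieh et al. [2023].

Fix a rooted $\Lambda$ on which the parities of $y^*$ are known, and suppose $k\ge s\ge r$. Put

$$
P=sA,\qquad Q=(s+r)A,\qquad K=|Q|/|P|,\qquad t=\lceil2^{15}\theta^{-2}K\log(2|Q|)\rceil .
$$

Split each hyperedge into halves, $e=h_e\cup h_e'$. Let $\mathcal C$ be the set of positive semidefinite matrices indexed by $Q$ with unit diagonal. For $Y\in\mathcal C$, define

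$$
f_Y(e)=\frac1{|P|}\sum_{x\in P}Y_{x+\pi(h_e),\,x+\pi(h'_e)}\in[-1,1].
$$

For a character $\chi$ of the quotient, write $\chi_e=\chi(\pi(e))$. The matrix $Y_{xx'}=\chi(x)\chi(x')$ belongs to $\mathcal C$ and has $f_Y(e)=\chi_e$.

**Step 1: a uniform noise bound.** We claim that for any active $e_1,\dots,e_t$ and independent uniform signs $\sigma_j$,

$$
\mathbb E\sup_{Y\in\mathcal C}\Big|\frac1t\sum_j\sigma_jf_Y(e_j)\Big|\le\frac\theta{64}. \tag{1}
$$

Let $M_j$ be the symmetric coefficient matrix of the linear form $2|P|f_Y(e_j)$, so that $\langle M_j,Y\rangle=2|P|f_Y(e_j)$. Its row $x$ has at most one nonzero entry, in column $x+\pi(e_j)$. The row sums $\nu_j(x)$ lie in $\{0,1,2\}$ and add up to $2|P|$.

Let $W$ be diagonal with $W_{xx}=\sum_j\nu_j(x)+2t/K$. Then $\operatorname{tr}W=4t|P|$. Put $\tilde M_j=W^{-1/2}M_jW^{-1/2}$. Each $\tilde M_j^2$ is diagonal, with

$$
(\tilde M_j^2)_{xx}\le\frac{2\nu_j(x)}{W_{xx}\cdot2t/K}.
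$$

Hence $\|\sum_j\tilde M_j^2\|\le K/t$. For symmetric matrices of dimension $|Q|$, the matrix Khintchine inequality [Tropp, 2015, Theorem 4.1.1] states that

$$
\mathbb E\Big\|\sum_j\sigma_j\tilde M_j\Big\|\le\Big(2\Big\|\sum_j\tilde M_j^2\Big\|\log(2|Q|)\Big)^{1/2}.
$$

By the choice of $t$, this is at most $\theta/128$. For $Y\in\mathcal C$, the matrix $W^{1/2}YW^{1/2}$ is positive semidefinite with trace $4t|P|$. So the supremum in (1) is at most $2\|\sum_j\sigma_j\tilde M_j\|$, which proves the claim.

**Step 2: a weak estimate from one batch.** Let $B$ be a set of $t$ active hyperedges. Draw $y'$ uniformly among the label vectors that agree with the known parities on $\Lambda$. By semidefinite programming, find $\hat Y\in\mathcal C$ maximizing

$$
J(Y)=\frac1t\sum_{e\in B}X_ey'_ef_Y(e)
$$

to within $\theta/16$. For every active $e$, set $g_B(e)=y'_ef_{\hat Y}(e)$.

The formula $\chi(\pi(F))=y_F^*y'_F$ defines a uniformly random character, independent of the noise. We have $X_ey'_e=\xi_e\chi_e$ and $y_e^*g_B(e)=\chi_ef_{\hat Y}(e)$. In particular, the law of $y_e^*g_B(e)$ does not depend on $y^*$.

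Suppose $|\mathcal E_\Lambda|\ge Lt$ for an integer $L$. Fix a set $\mathcal E'$ of $Lt$ active hyperedges, written as $t$ rows of length $L$. A random *arrangement* permutes the entries of each row independently and uniformly. Its columns are $L$ disjoint batches.

Let $B$ be one column, and condition on $\chi$. Its hyperedges, together with their noise signs, are independent across rows. For fixed $Y$,

$$
\mathbb EJ(Y)=\theta\rho(Y),\qquad\text{where}\quad\rho(Y)=\frac1{Lt}\sum_{e\in\mathcal E'}\chi_ef_Y(e).
$$

Let $\Delta=\sup_{Y\in\mathcal C}|J(Y)-\theta\rho(Y)|$. Symmetrization and (1) give $\mathbb E\Delta\le\theta/32$. The rank-one matrix defined by $\chi$ has $\rho=1$, and comparing $\hat Y$ with it gives $\theta\rho(\hat Y)\ge\theta-\theta/16-2\Delta$. Therefore

$$
\mathbb E\,\frac1{Lt}\sum_{e\in\mathcal E'}y_e^*g_B(e)\ge\frac78. \tag{2}
$$

**Step 3: one exact parity.** For an arrangement $\alpha$, let $\bar g_\alpha$ be the average of $g_B$ over its columns, using a fresh $y'$ for each column. Define $\mu(\alpha,e)=\mathbb E[y_e^*\bar g_\alpha(e)]$, with $\alpha$ held fixed. The columns are disjoint, so Hoeffding's inequality gives

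$$
\mathbb P\big\{|y_e^*\bar g_\alpha(e)-\mu(\alpha,e)|\ge1/4\big\}\le2e^{-L/32}. \tag{3}
$$

Since $\mu\le1$, (2) and Markov's inequality show that a random $\alpha$ has $\max_e\mu(\alpha,e)\ge3/4$ with probability at least $1/2$. Draw $L$ independent arrangements. Except with probability $2^{-L}$, one of them has this property.

Because $\mu$ does not depend on $y^*$, it can be estimated by simulation. For each of the $L$ arrangements, compute $\bar g_\alpha$ on synthetic observations with all labels equal to $+1$. Select the pair $(\alpha,e)$ with the largest result. If all $L^2t$ simulated values differ from their means by less than $1/4$, the selected pair has $\mu(\alpha,e)\ge1/4$.

Finally, compute $\bar g_\alpha(e)$ on the real observations and return its sign. By (3), this differs from $y_e^*$ with overall probability at most

$$
2^{-L}+2(L^2t+1)e^{-L/32}. \tag{4}
$$

**Step 4: iteration.** Start from $\Lambda_0$. While $k\ge s$, carry out Step 3 and add the selected hyperedge to $\Lambda$. We now choose $L$ and $s$ so that every iteration is valid.

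In every iteration, $s\le k\le|A|\le a$. Also $|Q|\le a^{2s}$ and $1\le K\le|rA|\le a^r$. So for a constant $C_1$,

$$
t\le C_1Ks\log a\le C_1a^{r+2}.
$$

Take $L=\lceil C_2\log(a/\delta)\rceil$, with the constant $C_2$ large enough that (4) is at most $\delta/a$. Let $s\ge r$ be the least integer satisfying

$$
\kappa s^{r-1}\ge2(8r)^rC_1L\log a .
$$

This $s$ has the order stated in the theorem. Lemma 3.6 then gives $|\mathcal E_\Lambda|\ge Lt$ in every iteration, as Step 2 requires.

Each selected hyperedge depends only on $\mathcal G$, the current subspace and the algorithm's coins. The whole sequence of subspaces is therefore independent of the observations, and $X$ may be reused in every iteration. For each iteration, consider the event that it returns a wrong sign when supplied with correct earlier parities. This event has probability at most $\delta/a$, and there are at most $a$ iterations. So all learned parities are correct with probability at least $1-\delta$.

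When the process stops, $k<s$. We list the $2^k$ label vectors that agree with the learned parities. Each iteration solves $O(L^2)$ semidefinite programs of dimension at most $a^{2s}$ to constant accuracy, and performs linear algebra over $\mathbb F_2$. The total time is $\mathrm{poly}(n,\log(1/\delta))\,a^{O(s)}$. ∎
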